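\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\widehat{\mathcal{E}}_m}
\newcommand{\jb}[1]{\langle #1\rangle}
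\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Hess}{Hess}

\title{A Short Proof that Empirical Risk Minimization over Deep Neural Networks
Overcomes the Curse of Dimensionality for Black--Scholes Partial Differential
Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional Kolmogorov equations, among them the Black--Scholes equation,
can be solved numerically by fitting a neural network to simulated data. For
affine coefficients and suitable initial values, Berner, Grohs, and Jentzen
proved that empirical risk minimization (ERM) reaches accuracy $\eps$ in
dimension $d$ with a network size and a sample size that are polynomial in $d$
and $\eps^{-1}$. We give a short proof of their theorem, including all of its
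quantitative bounds. The proof selects no approximating network and does not
estimate the gap between risk and empirical risk. It compares the minimizer
directly with the mean of a random network, a function that need not belong to
the hypothesis class. Only the Feynman--Kac formula and textbook stochastic
calculus are quoted. The argument also saves a factor $\eps^{-1}$ in the number
of samples and lowers the bound on the network parameters.
\end{abstract}

\section{Introduction}
We first recall the problem and the known solution, and then explain where the
new proof takes a shorter route.

\subsection{Problem statement}
Fix $T>0$ and $u<v$. The task is to approximate on $[u,v]^d$ the function
$F_d(T,\cdot)$, where $F_d$ solves the \emph{linear Kolmogorov equation}
\begin{equation}\label{eq:pde}
\partial_tF_d=\tfrac12\Trace\big(\sigma_d\sigma_d^*\Hess_xF_d\big)
+\mu_d\cdot\nabla_xF_d,\qquad F_d(0,\cdot)=\varphi_d .
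\end{equation}
The initial value $\varphi_d\colon\R^d\to[-D,D]$ is continuous. The
coefficients $\mu_d\colon\R^d\to\R^d$ and $\sigma_d\colon\R^d\to\R^{d\times d}$
are affine and obey\footnote{For vectors, matrices, and tuples of these,
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean norm and the maximum
norm of the list of all entries.}
\begin{equation}\label{eq:growth}
\|\sigma_d(x)\|_2+\|\mu_d(x)\|_2\le K(1+\|x\|_2),\qquad x\in\R^d,
\end{equation}
with $K$ and $D$ independent of $d$. The model case is the Black--Scholes
equation with the payoff of a European put option,
\begin{equation}\label{eq:put}
\varphi_d(x)=\min\big\{\max\{D-c_d\cdot x,0\},D\big\},\qquad c_d\in[-D,D]^d.
\end{equation}
A grid on $[u,v]^d$ has exponentially many points, and one looks for methods
whose requirements grow only polynomially in $d$.

\subsection{Deep learning and statistical learning theory}
Given independent copies $(X^{(i)},Y^{(i)})$ of a random pair $(X,Y)$, ERM
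estimates the regression function $x\mapsto\E[Y|X=x]$ by minimizing the
\emph{empirical risk}
\begin{equation}\label{eq:emp}
\emp(f):=\tfrac1m\sum_{i=1}^m\big(f(X^{(i)})-Y^{(i)}\big)^2
\end{equation}
over a hypothesis class $\cH$. In this paper $\cH=\cN_{\ba,R,D}$ consists of
all ReLU networks with architecture $\ba$ whose $P(\ba)$ parameters lie in
$[-R,R]$, with the output clipped to $[-D,D]$; see Setting~\ref{set:nn}. The
customary analysis writes the error of the minimizer as the sum of an
approximation error and a generalization error and develops a theory for
each~\cite{AB,CS}.

\subsection{Kolmogorov equations as regression problems}
Let $B^d$ be a $d$-dimensional Brownian motion and let $S^\chi$ solve the
stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dS^\chi_t=\mu_d(S^\chi_t)\,dt+\sigma_d(S^\chi_t)\,dB^d_t,\qquad S^\chi_0=\chi .
\end{equation}
Beck et al.~\cite{BBGJJ} proposed to train a network on copies of
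\begin{equation}\label{eq:data}
(X_d,Y_d):=\big(X_d,\varphi_d(S^{X_d}_T)\big),\qquad
X_d\text{ uniform on }[u,v]^d\text{ and independent of }B^d,
\end{equation}
because the regression function of this pair is $F_d(T,\cdot)$. Grohs, Hornung,
Jentzen, and von Wurstemberger~\cite{GHJW} showed that networks of polynomial
size can approximate $F_d(T,\cdot)$. Berner, Grohs, and Jentzen~\cite{BGJ} then
proved that ERM finds such a network from polynomially many samples. This is
the theorem that concerns us.

Later work treats parametric families of equations~\cite{BDG}, random feature
networks for nondegenerate models~\cite{Gonon}, and unbounded initial
values~\cite{XW}. The last of these is the closest to~\cite{BGJ}, whose error
decomposition, covering estimate, and approximation argument it reuses. We know
of no proof of the theorem in the literature that is simpler than the original.

\subsection{Contribution}
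We reprove the main result of~\cite{BGJ} in its three forms: the general
Theorem~3.4, the polynomial version in Corollary~3.5, and the option pricing
result in Theorem~1.1.

The original proof has two halves. One is an approximation theorem. It builds
on several lemmas of~\cite{GHJW} to select an outcome of a Monte Carlo
experiment for which the $L^2$-error and the weights are small simultaneously.
The other is a two-sided bound on the gap between risk and empirical risk,
uniform over $\cH$, obtained from covering numbers and Hoeffding's inequality.
The halves are joined through a best approximation in $\cH$, and the regression
function is identified by mollification and a lemma of~\cite{BBGJJ}.

Our starting point is that \emph{the function with which the minimizer is
compared need not be a network}. The proof consists of three observations.
\begin{enumerate}[label=S.\arabic*]
\item\label{s1} The map $x\mapsto S^x_T$ is affine. A network for $\varphi_d$
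composed with this map is therefore a random network, and its mean $g$ is
uniformly close to $F_d(T,\cdot)$.
\item\label{s2} If $\cH$ contains the averages of $n$ copies of the random
network, then the formula for the variance of an average gives
$\min_{\cH}\emp\le\emp(g)+D^2/n$ for \emph{every} data set.
\item\label{s3} A function far from $F_d(T,\cdot)$ is exponentially unlikely to
fit the data almost as well as $g$. By a grid in parameter space, only finitely
many such functions have to be excluded.
\end{enumerate}
The approximation theorem, the best approximation, the uniform two-sided bound,
and the mollification all disappear. No result from learning theory or
approximation theory is quoted, and the only tail bound is Markov's inequality.
The conclusion holds for all minimizers at once, so the proof needs no
measurable selection either.

The individual tools are known. The use of affinity in~\ref{s1} and the
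realization of an average by parallel networks are due to~\cite{GHJW} and are
also used in~\cite{BGJ}. Observation~\ref{s2} is Maurey's sampling
argument~\cite{Pisier,Barron93}. Its application to an empirical risk is
familiar from convex aggregation, see~\cite[Section~3.1]{Lecue}, and comparison
with a convex hull of networks occurs in~\cite{LBW}. Observation~\ref{s3} uses
the variance bound for the squared loss and the discretization of parameters
that underlie Barron's estimates~\cite{Barron91,Barron94}. What we add is an
arrangement in which each tool is needed only in a form that takes a few lines
to prove. Nothing is lost quantitatively, as the case of the put shows.

\begin{theorem}[pricing of put options]\label{thm:put}
Let $T,K,D\ge1$ and $u<v$. For every $d\in\N$ let $\mu_d,\sigma_d$ be affine
with~\eqref{eq:growth}, let $\varphi_d$ be given by~\eqref{eq:put}, let $F_d$
be the continuous, at most polynomially growing viscosity solution
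of~\eqref{eq:pde}, and let the training data be independent copies
of~\eqref{eq:data}. Then there is $C>0$ such that for all $d\in\N$ and
$\eps\in(0,1)$ there are $\ba=(d,n,n,1)$ and $R\ge1$ with the following
properties:
\begin{enumerate}
\item if $\varrho\in(0,1)$ and
$m\ge C(d\eps^{-2}+\eps^{-3})\big(1+\ln(d\eps^{-1}\varrho^{-1})\big)$, then
every measurable choice $\widehat f$ of a minimizer of $\emp$ over
$\cN_{\ba,R,D}$ satisfies
\[
\P\Big[\tfrac1{(v-u)^d}\big\|\widehat f-F_d(T,\cdot)\big\|^2_{L^2([u,v]^d)}
\le\eps\Big]\ge1-\varrho;
\]
\item $P(\ba)\le C(d\eps^{-1}+\eps^{-2})$;
\item $R\le Cd\eps^{-1/4}$;
\item $n\le C\eps^{-1}$.
\end{enumerate}
\end{theorem}

The corresponding orders in~\cite[Theorem~1.1]{BGJ} are $d\eps^{-4}$ (with the
same logarithmic factor), $d\eps^{-2}$, $d^{3/2}\eps^{-1}$, and $d\eps^{-1}$.
We deduce Theorem~\ref{thm:put} from the general Theorem~\ref{thm:main}. As
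in~\cite{BGJ}, nothing is claimed about the cost of computing a minimizer.

\subsection{Extensions}
The estimate in~\ref{s1} is uniform on the cube. Theorem~\ref{thm:main}
therefore holds for every law of $X_d$ on $[u,v]^d$, with the same proof,
network class, and sample size, provided the error is measured in $L^2$ of that
law. The approximation theorem~\cite[Theorem~3.3]{BGJ} becomes a consequence:
a minimizer is accurate with positive probability, so the class contains an
accurate network.

\subsection{Outline}
Section~\ref{sec:learn} carries out~\ref{s2} and~\ref{s3} for an arbitrary
bounded regression problem. Section~\ref{sec:pde} supplies~\ref{s1} and proves
the main theorem. Three short lemmas are proved in Appendix~\ref{app}.

\section{Results in statistical learning theory}\label{sec:learn}
We show that ERM can learn any function that is close to the mean of a bounded
random network.

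\subsection{Comparison of two functions}

\begin{setting}[bounded regression]\label{set:reg}
Let $d\in\N$, $u<v$, $D\ge1$, and $\fm:=\max\{1,|u|,|v|\}$. Let $(X,Y)$ take
values in $[u,v]^d\times[-D,D]$, let $(X^{(i)},Y^{(i)})$, $i\in\N$, be
independent copies of it, and define $\emp$ by~\eqref{eq:emp}. The \emph{error}
of a measurable function $f\colon[u,v]^d\to[-D,D]$ is
\[
\err(f):=\E\big[\big(f(X)-\E[Y|X]\big)^2\big].
\]
\end{setting}

\begin{lemma}[inaccurate functions rarely fit well]\label{lem:compare}
Assume Setting~\ref{set:reg}. Let $m\in\N$ and $\eps>0$, and let
$f,g\colon[u,v]^d\to[-D,D]$ be measurable with $\err(f)\ge\eps$ and
$\err(g)\le\eps/12$. Then
\[
\P\big[\emp(f)\le\emp(g)+\eps/8\big]\le\exp\Big(-\frac{m\eps}{256D^2}\Big).
\]
\end{lemma}

This follows from $e^z\le1+z+z^2$ for $|z|\le1$; see
Appendix~\ref{app:compare}.

\subsection{Neural network hypothesis classes}

\begin{setting}[neural networks]\label{set:nn}
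Let $d,u,v,D,\fm$ be as in Setting~\ref{set:reg}. An \emph{architecture} is a
tuple $\ba=(a_0,\dots,a_L)\in\N^{L+1}$ with $L\ge1$, $a_0=d$, and $a_L=1$. Put
$L(\ba):=L$ and $P(\ba):=\sum_{l=1}^La_l(a_{l-1}+1)$. A \emph{parametrization}
$\theta=((W_l,B_l))_{l=1}^L$ consists of $W_l\in\R^{a_l\times a_{l-1}}$ and
$B_l\in\R^{a_l}$. Its \emph{realization} is $\F(\theta)(x):=z_L$, where
\begin{equation}\label{eq:layers}
z_0=x,\qquad z_l=\ReLU(W_lz_{l-1}+B_l)\quad(0<l<L),\qquad z_L=W_Lz_{L-1}+B_L,
\end{equation}
and $\ReLU=\max\{\cdot,0\}$ acts on each coordinate. The parametrizations with
$\|\theta\|_\infty\le R$ form the cube $\cP_{\ba,R}=[-R,R]^{P(\ba)}$. With
$\clip_D(t):=\max\{-D,\min\{t,D\}\}$ we set
\[
f_\theta:=\clip_D\circ\F(\theta)|_{[u,v]^d},\qquad
\cN_{\ba,R,D}:=\{f_\theta:\theta\in\cP_{\ba,R}\}.
\]
For $n\in\N$ the \emph{$n$-fold widening} of $\ba$ is
$\ba^{[n]}:=(d,na_1,\dots,na_{L-1},1)$.
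\end{setting}

The average of $n$ realizations of elements of $\cP_{\ba,R}$ is the realization
of an element of $\cP_{\ba^{[n]},R}$. Indeed, stack the first layers, arrange
the intermediate layers block-diagonally, concatenate the output weights and
divide them by $n$, and average the output biases. (If $L=1$, just average the
parameters.)

We also need a crude form of~\cite[Theorem~2.6]{BGJ}, proved in
Appendix~\ref{app:perturb}.

\begin{lemma}[perturbation of the parameters]\label{lem:perturb}
Assume Setting~\ref{set:nn}. Let $R\ge1$, $s\ge0$, and
$\theta,\theta'\in\cP_{\ba,R}$ with $\|\theta-\theta'\|_\infty\le sR$. Then
$|f_\theta-f_{\theta'}|\le s\,\fm\,(3R\|\ba\|_\infty)^{L(\ba)}$ on $[u,v]^d$.
\end{lemma}

In particular $\theta\mapsto\emp(f_\theta)$ is continuous, so $\emp$ attains
its minimum on $\cN_{\ba,R,D}$.

\subsection{Analysis of the empirical risk minimizer}
Our sample size is
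\begin{equation}\label{eq:m0}
m_0(\eps,\varrho,\ba,R):=\frac{256D^2}{\eps}\Big[\ln\frac1\varrho
+P(\ba)\ln\frac{256D\fm}{\eps}+P(\ba)L(\ba)\ln\big(3R\|\ba\|_\infty\big)\Big].
\end{equation}

\begin{theorem}[ERM learns means of random networks]\label{thm:learn}
Assume Settings~\ref{set:reg} and~\ref{set:nn}. Let $\eps,\varrho\in(0,1)$ and
$R\ge1$, let $\bb$ be an architecture, and let $\Theta$ be a random element of
$\cP_{\bb,R}$ with $|\F(\Theta)|\le D$ on $[u,v]^d$. Suppose that
$g(x):=\E[\F(\Theta)(x)]$ satisfies $\err(g)\le\eps/12$. Let
\[
n:=\lceil16D^2/\eps\rceil,\qquad\ba:=\bb^{[n]},\qquad
m\ge m_0(\eps,\varrho,\ba,R).
\]
Then, on an event of probability at least $1-\varrho$, every minimizer
$\widehat f$ of $\emp$ over $\cN_{\ba,R,D}$ satisfies $\err(\widehat f)\le\eps$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Fix the data and a minimizer $\widehat f$. Let $\Theta_1,\dots,\Theta_n$ be
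independent copies of $\Theta$ on an auxiliary space with expectation $\E'$.
The average $\bar f:=\frac1n\sum_j\F(\Theta_j)|_{[u,v]^d}$ is unchanged by
clipping, so it always lies in $\cN_{\ba,R,D}$. At each $x$ it has mean $g(x)$
and variance at most $D^2/n\le\eps/16$. Hence
\begin{equation}\label{eq:key}
\emp(\widehat f)\le\E'\big[\emp(\bar f)\big]\le\emp(g)+\eps/16 .
\end{equation}

Now cut $\cP_{\ba,R}$ into $k^{P(\ba)}$ cubes of side $2R/k$, where
$k:=\lceil128D\fm(3R\|\ba\|_\infty)^{L(\ba)}/\eps\rceil$. By
Lemma~\ref{lem:perturb}, two networks from the same cube differ by at most
$\eps/(64D)$. Their empirical risks then differ by at most $\eps/16$, since
$t\mapsto(t-y)^2$ is $4D$-Lipschitz on $[-D,D]$ for $|y|\le D$.

Call $\theta$ \emph{bad} if $\err(f_\theta)>\eps$. In each cube that contains a
bad point, fix one as a representative; this choice does not involve the data.
If some minimizer has error greater than $\eps$, then by~\eqref{eq:key} the
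representative $\theta$ of its cube satisfies
$\emp(f_\theta)\le\emp(g)+\eps/8$. By Lemma~\ref{lem:compare}, the probability
that any representative does so is at most
$k^{P(\ba)}\exp(-m\eps/(256D^2))$. This is at most $\varrho$ by~\eqref{eq:m0},
because $k\le256D\fm(3R\|\ba\|_\infty)^{L(\ba)}/\eps$.
\end{proof}

\section{Applications to high-dimensional PDEs}\label{sec:pde}
It remains to exhibit a random network whose mean is close to $F_d(T,\cdot)$.

\subsection{The Kolmogorov equation and its learning problem}
The hypotheses are those of~\cite[Setting~3.1]{BGJ}.

\begin{setting}[Kolmogorov equations]\label{set:pde}
Fix $u<v$, $T,K>0$, $D,\zeta\ge1$, and $\beta,\gamma,\kappa,\lambda,\nu\ge0$.
For every $d\in\N$ let $\mu_d,\sigma_d$ be affine with~\eqref{eq:growth}, let
$\varphi_d\colon\R^d\to[-D,D]$ be continuous, and let $F_d$ be the continuous,
at most polynomially growing viscosity solution of~\eqref{eq:pde}. Suppose that
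for every $\delta\in(0,1)$ there is a parametrization $\eta_{d,\delta}$ with
architecture $\bb_{d,\delta}$ such that, for all $x\in\R^d$,
\begin{gather*}
|\varphi_d(x)-\F(\eta_{d,\delta})(x)|\le\delta(1+\|x\|_2^\nu),\qquad
|\F(\eta_{d,\delta})(x)|\le D,\\
\|\eta_{d,\delta}\|_\infty\le\zeta d^\beta\delta^{-\kappa},\qquad
P(\bb_{d,\delta})\le\zeta d^\gamma\delta^{-\lambda}.
\end{gather*}
Let $(\G_t)$ be a filtration satisfying the usual conditions, $B^d$ a
$d$-dimensional $(\G_t)$-Brownian motion, and $X_d$ a $\G_0$-measurable uniform
point of $[u,v]^d$. Define $S^\chi$ by~\eqref{eq:sde}, and use
Settings~\ref{set:reg} and~\ref{set:nn} with the pair $(X_d,Y_d)$
from~\eqref{eq:data}.
\end{setting}

Besides It\^o's formula we quote two facts. Both hold for all Lipschitz
coefficients, and neither contains any information on the dependence on $d$.
First, \eqref{eq:sde} has a pathwise unique continuous adapted solution for
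every bounded $\G_0$-measurable $\chi$, and for deterministic $\chi$ this
solution is almost surely a measurable function of
$B^d$~\cite[Section~5.2]{KS}. Second, for continuous bounded $\varphi_d$ the
solution $F_d$ above exists, is unique, and is given by the Feynman--Kac
formula
\begin{equation}\label{eq:fk}
F_d(T,x)=\E[\varphi_d(S^x_T)],\qquad x\in\R^d;
\end{equation}
see~\cite[Section~2.5]{GHJW} and~\cite[Section~4]{HHJ}.

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$, let $e_0:=0$, and write
$\jb{x}:=(1+\|x\|_2^2)^{1/2}$.

\begin{lemma}[properties of the SDE solution]\label{lem:sde}
Assume Setting~\ref{set:pde} and let $d\in\N$. Let $N:=S^{e_0}_T$, and let $M$
be the matrix with columns $S^{e_i}_T-S^{e_0}_T$, $1\le i\le d$. Then
\begin{enumerate}
\item\label{it:affine} $S^\chi_T=M\chi+N$ almost surely for every bounded
$\G_0$-measurable $\chi$;
\item\label{it:reg} $\E[Y_d|X_d]=F_d(T,X_d)$ almost surely;
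\item\label{it:mom} $\E[\jb{S^x_T}^p]\le\fc_p\jb{x}^p$ for all $p\ge0$ and
$x\in\R^d$, where $\fc_p\ge1$ depends only on $p$, $K$, and $T$.
\end{enumerate}
\end{lemma}

These facts are known~\cite{BBGJJ,GHJW}. The proof in Appendix~\ref{app:sde}
allows $\chi$ to be random in~\ref{it:affine}, which makes~\ref{it:reg}
immediate.

\subsection{Generalization results for Kolmogorov equations}

\begin{theorem}[ERM for Kolmogorov equations]\label{thm:main}
Assume Setting~\ref{set:pde}. There are $C>0$ and $c\in(0,1)$ such that the
following holds for all $d\in\N$ and $\eps\in(0,1)$. Put
\[
\delta:=cd^{-\nu/2}\eps^{1/2},\qquad n:=\lceil16D^2/\eps\rceil,\qquad
\ba:=\bb_{d,\delta}^{[n]}.
\]
Then there is $R\ge3$ such that
\begin{enumerate}
\item\label{it:main} for all $\varrho\in(0,1)$ and
$m\ge m_0(\eps,\varrho,\ba,R)$, on an event of probability at least
$1-\varrho$, every minimizer $\widehat f$ of $\emp$ over $\cN_{\ba,R,D}$
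satisfies
\[
\tfrac1{(v-u)^d}\big\|\widehat f-F_d(T,\cdot)\big\|^2_{L^2([u,v]^d)}\le\eps;
\]
\item\label{it:P} $P(\ba)\le Cd^{\nu\lambda/2+\gamma}\eps^{-\lambda/2-2}$;
\item\label{it:R} $R\le Cd^{\nu\kappa/2+\beta+1}\eps^{-\kappa/2-1/4}$;
\item\label{it:L} $L(\ba)=L(\bb_{d,\delta})$;
\item\label{it:w} $\|\ba\|_\infty\le C\eps^{-1}\|\bb_{d,\delta}\|_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose
\[
c:=\frac1{16\fc_\nu(2\fm)^\nu},\qquad r:=(32D\fc_2d)^{1/2}\eps^{-1/4},\qquad
R:=2r\sqrt d\,\zeta d^\beta\delta^{-\kappa}\ge3 .
\]
Items~\ref{it:P}--\ref{it:w} follow by substitution, since $n\le17D^2/\eps$,
$P(\ba)\le n^2P(\bb_{d,\delta})$, and
$\|\ba\|_\infty\le n\|\bb_{d,\delta}\|_\infty$.

Let $A$ be the event that $\|S^{e_i}_T\|_2\le r$ for all $0\le i\le d$.
Markov's inequality and Lemma~\ref{lem:sde}\ref{it:mom} give
$\P[A^c]\le2\fc_2(d+1)/r^2\le\sqrt\eps/(8D)$. On $A$, let $\Theta$ be
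$\eta_{d,\delta}$ with its first layer $(W_1,B_1)$ replaced by
$(W_1M,\,W_1N+B_1)$. Off $A$, let $\Theta:=0$. The rows of $W_1$ have Euclidean
norm at most $\sqrt d\,\|\eta_{d,\delta}\|_\infty$. On $A$ the columns of $M$
have norm at most $2r$, and $\|N\|_2\le r$. Hence
$\Theta\in\cP_{\bb_{d,\delta},R}$ by the Cauchy--Schwarz inequality. Moreover,
with $\psi:=\F(\eta_{d,\delta})$,
\[
\F(\Theta)(x)=\mathbf 1_A\,\psi(Mx+N)\in[-D,D].
\]
Let $g(x):=\E[\F(\Theta)(x)]$. For $x\in[u,v]^d$ we have
$\jb{x}\le2\fm\sqrt d$, so~\eqref{eq:fk} and
Lemma~\ref{lem:sde}\ref{it:affine},\,\ref{it:mom} yield
\begin{align*}
|F_d(T,x)-g(x)|&\le\E\big[|\varphi_d(S^x_T)-\psi(S^x_T)|\big]+D\,\P[A^c]\\
&\le2\delta\,\fc_\nu\big(2\fm\sqrt d\big)^\nu+\sqrt\eps/8=\sqrt\eps/4 .
\end{align*}
By Lemma~\ref{lem:sde}\ref{it:reg},
$\err(f)=(v-u)^{-d}\|f-F_d(T,\cdot)\|^2_{L^2([u,v]^d)}$ for every $f$. Thus
$\err(g)\le\eps/16$, and Theorem~\ref{thm:learn} gives~\ref{it:main}.
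\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~3.4]{BGJ}.
Items~\ref{it:P}, \ref{it:L}, and~\ref{it:w} are the same there, and the
parameter bound there is the larger quantity
$Cd^{(\nu\kappa+3)/2+\beta}\eps^{-\kappa/2-1}$. The number of samples required
there is
\[
m_1:=\frac{512D^4}{\eps^2}\Big[\ln\frac2\varrho
+P(\ba)\ln\frac{256D\fm L(\ba)^2}{\eps}
+P(\ba)L(\ba)\ln\big(R\|\ba\|_\infty\big)\Big].
\]
As $R\ge3$, we have $\ln(3R\|\ba\|_\infty)\le2\ln(R\|\ba\|_\infty)$ and
therefore $m_0\le\eps D^{-2}m_1\le m_1$. The polynomial
form~\cite[Corollary~3.5]{BGJ} follows as well.

\begin{corollary}[absence of the curse of dimensionality]\label{cor:poly}
Assume Setting~\ref{set:pde}. There is a polynomial $q\colon\R^2\to\R$ such
that, for all $d\in\N$ and $\eps,\varrho\in(0,1)$, the quantities in
Theorem~\ref{thm:main} satisfy
\[
\max\{R,P(\ba)\}\le q(d,\eps^{-1}),\qquad
m_0(\eps,\varrho,\ba,R)\le q(d,\eps^{-1})\big(1+\ln(\varrho^{-1})\big).
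\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Use $\ln t\le t$ and $\max\{L(\ba),\|\ba\|_\infty\}\le P(\ba)$
in~\eqref{eq:m0}, and insert items~\ref{it:P} and~\ref{it:R}.
\end{proof}

\subsection{Pricing of high-dimensional options}

\begin{proof}[Proof of Theorem~\ref{thm:put}]
As noted in~\cite{BGJ}, the payoff~\eqref{eq:put} is itself a network:
\[
\varphi_d(x)=D-\ReLU\big(D-\ReLU(D-c_d\cdot x)\big).
\]
It has architecture $(d,1,1,1)$ and $d+5$ parameters in $[-D,D]$. So
Setting~\ref{set:pde} holds with $\zeta=\max\{D,6\}$, $\gamma=1$,
$\beta=\kappa=\lambda=\nu=0$, and the augmented filtration generated by $X_d$
and $B^d$. Theorem~\ref{thm:main} gives $\ba=(d,n,n,1)$ with $n\le17D^2/\eps$
and $R=O(d\eps^{-1/4})$. Hence $P(\ba)=n(d+n+3)+1=O(d\eps^{-1}+\eps^{-2})$.
Since $L(\ba)=3$ and each logarithm in~\eqref{eq:m0} is
$O(1+\ln(d\eps^{-1}\varrho^{-1}))$, the stated sample size is at least $m_0$
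once $C$ is large enough.
\end{proof}

\appendix
\section{Proofs}\label{app}
Here we prove the three lemmas.

\subsection{Comparison of two functions}\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $Z:=(g(X)-Y)^2-(f(X)-Y)^2$, so that $|Z|\le4D^2$ and
$|Z|\le4D|f(X)-g(X)|$. The second bound, and the orthogonality of $Y-\E[Y|X]$
to bounded functions of $X$, give
\[
\E[Z^2]\le32D^2\big(\err(g)+\err(f)\big),\qquad\E[Z]=\err(g)-\err(f).
\]
Put $\tau:=1/(64D^2)$. As $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E[e^{\tau Z}]\le1+\tfrac\tau2\big(3\err(g)-\err(f)\big)
\le1-\tfrac38\tau\eps\le e^{-3\tau\eps/8}.
\]
The event in the lemma says that a sum of $m$ independent copies of $Z$ is at
least $-m\eps/8$. By Markov's inequality its probability is at most
$e^{m\tau\eps/8}e^{-3m\tau\eps/8}=e^{-m\tau\eps/4}$.
\end{proof}

\subsection{Perturbation of the parameters}\label{app:perturb}

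\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Fix $x\in[u,v]^d$, and let $z_l,z_l'$ be the vectors~\eqref{eq:layers} for
$\theta,\theta'$. Put $w:=\|\ba\|_\infty$ and $q_l:=\fm(3Rw)^l\ge1$. We claim
that $\|z_l\|_\infty\le q_l$ and $\|z_l-z_l'\|_\infty\le sq_l$. This is clear
for $l=0$. If it holds for $l-1$, then $\|z_l\|_\infty\le Rwq_{l-1}+R\le q_l$
and
\begin{align*}
\|z_l-z_l'\|_\infty&\le\|(W_l-W_l')z_{l-1}\|_\infty
+\|W_l'(z_{l-1}-z_{l-1}')\|_\infty+\|B_l-B_l'\|_\infty\\
&\le3sRwq_{l-1}=sq_l .
\end{align*}
Take $l=L(\ba)$ and use that $\clip_D$ is $1$-Lipschitz.
\end{proof}

\subsection{Properties of the SDE solution}\label{app:sde}

\begin{proof}[Proof of Lemma~\ref{lem:sde}]
\ref{it:affine} Put $\chi_0:=1-\sum_{i=1}^d\chi_i$ and
$U_t:=\sum_{i=0}^d\chi_iS^{e_i}_t$. The affine maps $\mu_d,\sigma_d$ commute
with combinations whose coefficients sum to one, and bounded $\G_0$-measurable
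factors can be moved inside It\^o integrals. So $U$ solves~\eqref{eq:sde} with
$U_0=\chi$, and uniqueness gives $S^\chi_T=U_T=M\chi+N$.

\ref{it:reg} The pair $(M,N)$ is a function of $B^d$, hence independent of
$X_d$. By~\ref{it:affine}, $Y_d=\varphi_d(MX_d+N)$. Therefore $\E[Y_d|X_d]$ is
the value at $x=X_d$ of $\E[\varphi_d(Mx+N)]$, which equals $F_d(T,x)$
by~\ref{it:affine} and~\eqref{eq:fk}.

\ref{it:mom} We use the standard Lyapunov function $V(x):=\jb{x}^p$. It
satisfies $\nabla V=p\jb{x}^{p-2}x$ and
\[
\Hess V=p\jb{x}^{p-2}I+p(p-2)\jb{x}^{p-4}xx^*\preceq p(p+1)\jb{x}^{p-2}I .
\]
Since $\|\mu_d(x)\|_2$ and $\|\sigma_d(x)\|_2$ are at most $\sqrt2K\jb{x}$,
\[
\mu_d\cdot\nabla V+\tfrac12\Trace(\sigma_d\sigma_d^*\Hess V)\le\alpha V,\qquad
\alpha:=\sqrt2pK+p(p+1)K^2 .
\]
By It\^o's formula, $e^{-\alpha t}V(S^x_t)$ is bounded above by a local
martingale that starts at $V(x)$. This local martingale is nonnegative, so its
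expectation is at most $V(x)$ by Fatou's lemma. The claim follows with
$\fc_p:=e^{\alpha T}$.
\end{proof}

\end{document}
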